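# The Exact Payoff Margin at Which Responsive Learning Automata Discard a Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsive learning automaton is a reinforcement learner with step size $\alpha$ that keeps every probability at or above $\alpha/2$. Friedman and Shenker (1996) assert that such learners discard dominated strategies in synchronous play and overwhelmed strategies in asynchronous play. We show that a payoff margin is needed, and we compute it. Suppose that one strategy guarantees $u$, a second never pays more than $d$, and no payoff exceeds $H$, where $0<d<u<H\le1$. We give an explicit number $\theta(u,H)<u$ with two properties as $\alpha\to0$:

i) If $d<\theta$, the long-run frequency of the second strategy tends to zero against all opponents.

ii) If $d>\theta$, there is a finite game, played entirely by responsive learning automata with polynomially related step sizes, in which its expected long-run frequency stays bounded away from zero. This holds for both synchronous and asynchronous timing.

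Thus these automata need not converge to the serially undominated set, or even to the serially unoverwhelmed set. Iterating (i) gives a larger set to which they do converge, under either timing, when their step sizes are polynomially related.

## 1 Introduction

We consider agents who observe only their own actions and payoffs, as users of a computer network do. Friedman and Shenker (1996), henceforth FS, model such agents as *responsive learning automata* (RLAs). Their Theorems 3 and 4 state that synchronous RLAs eliminate dominated strategies, and do so iteratively. Their Theorems 5 and 6 state the same for asynchronous RLAs and *overwhelmed* strategies, those whose best payoff is below the worst payoff of some other strategy.

Eliminating overwhelmed strategies is a weak requirement, so one might hope to strengthen these conclusions. In fact they must be weakened. We ask how much worse than a safe alternative a strategy must be before an RLA is certain to abandon it, and whether the answer improves when the opponents are themselves RLAs.

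Let the safe alternative guarantee $u$, and let $H$ be the largest payoff. The answer to the first question is the threshold

$$
\theta(u,H)=H-2\left(\int_0^\infty \frac{s\,e^{-s/2}}{Hs-1+e^{-us}}\,ds\right)^{-1}. \tag{1}
$$

Strategies whose best payoff is below $\theta$ disappear (Theorems 1 and 2). The answer to the second question is no. For every sure payoff strictly between $\theta$ and $u$, there is a group of RLAs that keeps it in use, under either timing (Theorems 3 and 4).

The gap can be large. Numerically $\theta(0.9,1)\approx0.64$, so an automaton with an arbitrarily small step size can go on choosing a sure $0.66$ when a sure $0.9$ is available. In particular, Theorems 3–6 of FS are false as stated.

The cause is sampling noise. A strategy with probability of order $\alpha$ grows by occasional jumps comparable to its own size. By concavity, its logarithmic growth rate is then lower than its payoff suggests. Normally it soon leaves this region. But opponents who observe its rare uses can hold it there by varying the payoff of a third strategy. An inferior strategy that is used often suffers no such loss.

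Section 2 studies a single automaton. Section 3 treats games, first in general and then under each timing. Section 4 discusses earlier work and the limits of our results. Two longer proofs are in the appendices.

## 2 Learning Automata

An RLA with $m$ strategies and step size $\alpha$ keeps a probability vector $p$ with every $p_i\ge\alpha/2$. In each round she draws a strategy $i$ from $p$ and receives a reward $r\in[0,1]$. She then sets

$$
p_j'=\max\{\alpha/2,\ (1-\alpha r)p_j\}\quad(j\ne i),\qquad p_i'=1-\sum_{j\ne i}p_j' .
$$

This is the rule of FS. The law of $r$ may depend on $i$ and on the entire past.

We write $E_t$ and $P_t$ for conditioning on everything before the draw in round $t$, and usually omit $t$ elsewhere. Primes denote values in the next round, and $\Delta$ denotes increments. Put $\mu_i=E_t[r\mid i]$ and $\rho=\sum_ip_i\mu_i$. Step sizes are always small, and $C$ denotes constants that do not depend on them.

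Call $\varphi:[\frac12,\infty)\to\mathbb R$ *regular* if $\varphi'$ is locally Lipschitz, $0\le\varphi'(x)\le C/x$, and $|\varphi''(x)|\le C/x^2$ almost everywhere.

**Lemma 1.** *(a) We have $|\Delta p_i|\le\alpha$ and*
$$E_t\Delta p_i\ge\alpha p_i(\mu_i-\rho-m\alpha),\qquad E_t(\Delta p_i)^2\le\alpha^2p_i(1-p_i).$$

*(b) Let $\varphi$ be regular and $x=p_i/\alpha$. Then $|\Delta\varphi(x)|\le C/x$ if $i$ is played, and $|\Delta\varphi(x)|\le C\alpha$ otherwise. Moreover*
$$\alpha^{-1}E_t\Delta\varphi(x)=x\,E_t[\varphi(x+r)-\varphi(x)\mid i]-\tilde\rho\,x\varphi'(x)+O(\alpha),$$
*where $0\le\tilde\rho\le\rho$, and $\tilde\rho=\rho$ if $x\ge\frac12+\alpha$.*

*Proof.* The floor alters each decrement by at most $\alpha^2$. So if $i$ is played, $\Delta p_i$ is nonnegative and lies between $\alpha r(1-p_i)-m\alpha^2$ and $\alpha r(1-p_i)$. Otherwise $-\alpha rp_i\le\Delta p_i\le0$, with equality on the left if $x\ge\frac12+\alpha$. This gives (a) and the bounds on $|\Delta\varphi|$.

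If $i$ is played, which has probability $\alpha x$, then $\varphi(x')=\varphi(x+r)-rp_i\varphi'(x)+O(\alpha/x)$. Otherwise $\Delta\varphi=\varphi'(x)\Delta x+O(\alpha^2)$. Taking expectations gives (b). □

The next lemma says that a consistently best strategy is learned reliably. Its proof is a standard exponential drift argument, as in Hajek (1982) and the appendix of FS.

**Lemma 2.** *Consider an RLA with small step size $\gamma$, in any state, and its next $n\ge\gamma^{-3}$ rounds. Let $\mathcal G$ be the event that $\mu_i\ge\mu_j+\gamma^{1/4}$ for all $j\neq i$ in each of these rounds. The probability that $\mathcal G$ occurs and $p_i<1-\sqrt\gamma$ at the end is at most $\exp(-\gamma^{-1/5})$.*

*Proof.* Let $\kappa=\gamma^{1/4}/2$ and $V=\exp(\kappa(1-p_i)/\gamma)$. In a round where the advantage holds, Lemma 1(a) and the bound $e^v\le1+v+v^2$ for $|v|\le1$ give
$$E_tV'/V\le1-\kappa p_i\big(\kappa(1-p_i)-m\gamma\big).$$
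If $1-p_i\ge\sqrt\gamma/2$, this is at most $1-\kappa^2p_i(1-p_i)/2\le1-\gamma^2$. Otherwise $V'\le e^{1+\kappa/(2\sqrt\gamma)}$. Hence $E[V;\mathcal G]\le1+\gamma^{-2}e^{1+\kappa/(2\sqrt\gamma)}$ at the end. Apply Markov's inequality at level $e^{\kappa/\sqrt\gamma}$. □

### 2.1 Elimination below the threshold

Fix $0<u<H\le1$ and write $\theta=\theta(u,H)$. The function
$$\Phi(s)=\Big(H-\frac{1-e^{-us}}s\Big)^{-1}$$
decreases from $1/(H-u)$ to $1/H$. Equation (1) says that $1/(H-\theta)=\int_0^\infty e^{-v}\Phi(2v)\,dv$, so $0<\theta<u$. Monotone convergence gives $\theta\to H$ as $u\uparrow H$. We set $\theta(H,H)=H$ and $\theta(0,H)=0$.

Define $f$ by $f(\frac12)=0$ and $f'(x)=(H-\theta)\int_0^\infty e^{-sx}\Phi(s)\,ds$. Then $f$ is regular, and
$$\omega(x):=xf'(x)=(H-\theta)\int_0^\infty e^{-v}\Phi(v/x)\,dv$$
increases from $\omega(\frac12)=1$ to $A:=(H-\theta)/(H-u)$. By the definition of $\Phi$, we have $Hf'(x)-[f(x+u)-f(x)]=(H-\theta)/x$. Equivalently,

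$$
x[f(x+u)-f(x)]=\theta+H(\omega(x)-1). \tag{2}
$$

Let $g$ and $b$ be two strategies, and from now on put $x=p_g/\alpha$. We allow rare violations of the payoff bounds, measured by
$$\eta_t=E_t[(u-r)^+\mid g]+E_t[(r-d)^+\mid b]+E_t(r-H)^+ .$$

**Theorem 1.** *(a) If $g$ always pays at least $u$ and no reward exceeds $H$, the long-run average expected reward is at least $\theta-C\alpha$.*

*(b) Let $d<\theta$ and $\nu>0$. There are $c,C>0$, depending only on $u,d,H,m,\nu$, such that in any environment with $E\eta_t\le\alpha^\nu$ for all $t\ge t_0$,*
$$Ep_b^t\le C\alpha^c\qquad\text{for all }t\ge t_0+\alpha^{-2}.$$

*Proof.* By (2), for $0\le\rho\le H$,

$$
x[f(x+u)-f(x)]-\rho\,\omega(x)+\rho=\theta+(H-\rho)(\omega(x)-1)\ge\theta. \tag{3}
$$

In case (a), Lemma 1(b) therefore gives $\alpha^{-1}E_t\Delta f(x)\ge\theta-\rho-C\alpha$. Summing over $t$ proves (a).

For (b) we flatten $f$ at infinity. Put $\omega_0=\theta/u<1$ and, for a large constant $R$,
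$$\tilde\omega(x)=\min\{\omega(x),\ \omega_0+R/x\},\qquad \tilde f(x)=\int_{1/2}^x\tilde\omega(v)\,\frac{dv}v .$$
Then $\omega_0\le\tilde\omega\le A$, and $\tilde f$ is regular with constants independent of $R$.

For $x\le R/A-1$, inequality (3) holds unchanged for $\tilde f,\tilde\omega$. For larger $x$, its left side becomes $u\tilde\omega+\rho(1-\tilde\omega)+O(1/R)$. The main term is affine in $\rho$. It is at least $u\omega_0=\theta$ at $\rho=0$, and at least $H-(H-u)A=\theta$ at $\rho=H$. So (3) holds for $\tilde f,\tilde\omega$ everywhere, up to $O(1/R)$.

Let $Y=\log(p_b/\alpha)-\tilde f(x)$ and $\delta=(\theta-d)/2$, and fix $R$ large. If $Y\ge0$ then $p_b\ge\alpha$, so $\alpha^{-1}E_t\Delta\log p_b\le\mu_b-\rho+O(\alpha)$. Hence
$$E_t\Delta Y\le\alpha(-\delta+C\eta_t)\qquad\text{when }Y\ge0.$$
In every state, $|\Delta Y|\le C$ and $E_t|\Delta Y|\le C\alpha$. For a small constant $0<\kappa\le\min(\nu,1)$, the variable $V=e^{\kappa Y}\le\alpha^{-\kappa}$ thus satisfies

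$$
E_tV'\le(1-\kappa\delta\alpha/2)V+C\alpha+C\alpha^{1-\kappa}\eta_t. \tag{4}
$$

It follows that $EV\le C$ for $t\ge t_0+\alpha^{-2}$. Finally, $\tilde f(x)\le\omega_0\log(1/\alpha)+C$, so $p_b\le p_b^\kappa\le C\alpha^{\kappa(1-\omega_0)}V$. □

### 2.2 A criterion for survival

Equation (3) suggests the worst environment. It pays $H$ while $g$ is above its floor, and nothing while $g$ is on it. We now develop the tools to show that other automata can approximate this environment.

Fix $0<d<u<H\le 1$. The *learner* is an RLA with step size $\alpha$ and three strategies:

- $g$ always pays $u$;
- $b$ always pays $d$;
- $k$ has rewards in $[0,H]$, with conditional mean $\mu=\mu_k$.

In Theorem 5 she also has a strategy $z$ that always pays $0$.

For any initial state and any horizon $T\ge\alpha^{-5}$, write $\langle Z\rangle=T^{-1}\sum_{t<T}EZ_t$. All estimates are uniform in the initial state and in $T$. We say that $b$ *survives* if $\langle p_b\rangle\ge\delta$ for a fixed $\delta>0$, all small $\alpha$, all initial states and all such $T$. Survival is incompatible with the $\alpha$-convergence of FS, which forces the long-run average of $Ep_b$ to tend to zero.

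We repeatedly use telescoping: if $W=O(1/\alpha)$, then $\langle\Delta W\rangle=O(\alpha^4)$. Sets of rounds with expected frequency $o(\alpha^2)$ are too small to affect any estimate below, and we ignore them.

The opponents will keep a record $y_t$, determined by the past, in some set $\mathcal Y$. A *potential* is a function $F(x,y)\ge0$ that is regular in $x$ uniformly in $y$, with $F(\frac12,y)\le C$ and $|F(x,y)-F(x,y')|\le C$. Let $\iota=\mathbf 1[x\ge\frac12+\alpha]$, and put
$$J(x,y,y')=x\,[F(x+u,y')-F(x,y)],$$

$$
\Lambda=\mu\,(1-\iota xF_x)+E_t[J(x,y,y')\mid g]+\alpha^{-1}E_t\big[(F(x,y')-F(x,y))\,\mathbf 1_{\text{not }g}\big]. \tag{5}
$$

When $k$ is played most of the time, $\Lambda$ approximately bounds the learner's mean reward plus the rescaled drift of $F$.

**Lemma 3.** *Let $\theta'<d$ and let $F$ be a potential. There is $\epsilon_0>0$, depending only on $u,d,\theta',F$, such that $b$ survives whenever the following hold as $\alpha\to0$:*

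1. *$P_t(y'\ne y\mid b)$ and $P_t(y'\ne y\mid k)$ are uniformly $o(1)$;*
2. *$\langle p_g(H-\mu)\rangle=o(1)$;*
3. *$\langle(\Lambda-\theta')^+\rangle\le\epsilon_0+O(\langle p_g\rangle)+o(1)$.*

*If the learner lacks $b$, the same conditions, with any $\epsilon_0$, imply $\langle\rho\rangle\le\theta'+\epsilon_0+o(1)$.*

The proof is in Appendix A.

To reach the threshold, we let $y$ be a bounded estimate of $x$. It jumps by about $u$ when $g$ is played, and otherwise decays at relative rate $H\alpha$ per round until it reaches $\frac12$. The next lemma supplies a potential for such an estimate.

**Lemma 4.** *Let $\theta'>\theta$. There are an integer multiple $L$ of $H$, with $K:=e^L/2\ge2$, and a potential $F$ on $\mathcal Y=[\frac12,K]$ with the following properties. Here $0<h\le\frac1{10}$, $y^*=\min(y+u,K)$, and $C$ is independent of $h$.*

*(a) The function $yF_y$ is bounded and Lipschitz in $y$, uniformly in $x$, and is negative for $x\ge2K$. Also $J(x,y,y')\le C$ whenever $y'\ge y$.*

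*(b) If $y^*\le y'\le y^*e^{7h}$, then*
$$J(x,y,y')+H(1-\iota xF_x-yF_y)\le\theta'+C(h+\alpha).$$

*(c) If in addition $y\le e^{6h}/2$, then $J(x,y,y')\le\theta'+Ch$.*

The proof is in Appendix B.

## 3 Repeated Games with RLAs

### 3.1 General model

A finite game has strategy sets $\Sigma_a$ and payoffs $\Gamma_a:\Sigma\to[0,1]$. Player $a$ is an RLA with step size $\alpha_a$. She holds each strategy for a round of fixed length, and her reward is a fixed weighted average of her payoff over that round. Simultaneous draws are independent given the past.

Play is *synchronous* if all players' rounds coincide. In the *asynchronous* model of FS, the rounds of player $a$ have length $T_a/\alpha_a$ for constants $T_a$. As in FS, step sizes are *polynomially related*: $\alpha_{\max}^q<\alpha_{\min}$ for a fixed $q$.

For a product set $S\subseteq\Sigma$, put
$$u_a=\max_{i\in S_a}\min_{s_{-a}\in S_{-a}}\Gamma_a(i,s_{-a}),\qquad H_a=\max_{s\in S}\Gamma_a(s).$$
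Obtain $\Theta(S)$ by deleting every $j\in S_a$ whose best payoff against $S_{-a}$ is below $\theta(u_a,H_a)$. Let $\Theta^\infty$ be the limit of iterating this from $\Sigma$. Using $u_a$ in place of $\theta(u_a,H_a)$ would give the serially unoverwhelmed set $O^\infty$.

**Theorem 2.** *For each game and each $q$ there is $c>0$ such that, for sufficiently small polynomially related step sizes and any round lengths, weights and initial state, the profile $s(\tau)$ played at time $\tau$ satisfies*
$$\limsup_{\tau\to\infty}P\big(s(\tau)\notin\Theta^\infty\big)\le\alpha_{\max}^c .$$

*Proof.* Let $S^j=\Theta^j(\Sigma)$. Since $\eta_t$ conditions on rare draws, we prove a stronger statement by induction on $j$.

> For each $\ell$ there is $c>0$ such that, for small step sizes, there is a time $\tau_0$ with the following property. If at most $\ell$ specified draws are replaced by specified strategies from $S^j$, then $P(s(\tau)\notin S^j)\le\alpha_{\max}^c$ for all $\tau\ge\tau_0$.

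This is trivial for $j=0$. Assume it for $j$, and force at most $\ell$ draws to strategies from $S^{j+1}$. Let $b\in S_a^j\setminus S_a^{j+1}$ have best payoff $d$ against $S^j_{-a}$, and let $g$ attain $u_a$. Take $H=H_a$ and $u=u_a$. If $u_a=H_a$, lower $u$ slightly, keeping $d<\theta(u,H)$.

Consider an unforced round $t$ of player $a$. The expectation of $E_t[(u-r)^+\mid g]$ equals the expectation of $(u-r)^+$ in the process where this draw is also forced to be $g$. That is at most the weighted average of $P(s(\tau)\notin S^j)$ over the round, in that process. The second term of $\eta_t$ is treated in the same way, and the third needs no extra forcing. The hypothesis for $\ell+1$ thus gives $E\eta_t\le3\alpha_{\max}^c\le\alpha_a^{c/(2q)}$ after time $\tau_0$.

Now (4) holds in each unforced round, and each forced round multiplies $V$ by at most a constant. So the conclusion of Theorem 1(b) holds, with $C$ depending on $\ell$. Forced rounds never use $b$. Sum over the deleted strategies and decrease $c$ to complete the induction. □

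Our constructions use *clocks*. A clock is a player with one strategy that always pays $1$ and others that always pay $0$. The probabilities of the latter never increase. If the clock's step size is at least a constant times $\alpha$, they reach the floor in expected time $O(\alpha^{-2}\log(1/\alpha))$. We ignore these initial rounds. Afterwards the clock plays each zero-payoff strategy independently in each round, with probability exactly half its step size. The learner's strategy $z$, when present, likewise settles at probability $\alpha/2$.

In the next two proofs, fix $\theta<\theta'<d$, take $F,K,L$ from Lemma 4, and take $\epsilon_0$ from Lemma 3. Put $h=H/\lambda$ for a large integer $\lambda$. Constants written $C$ are independent of $h$. The symbols $O(\cdot)$ and $o(1)$ refer to vanishing step sizes with $h$ fixed.

### 3.2 Synchronous automata

**Theorem 3.** *Let $\theta(u,H)<d<u<H\le1$. There is a finite game containing the three-strategy learner, and a family of polynomially related step sizes tending to zero, such that $b$ survives when all players are synchronous RLAs. The game does not depend on the step sizes.*

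*Proof.* One play of $g$ moves another automaton only slightly. We therefore store $y$ in small displacements of one player's probability, and use further players to read it. Let $\beta\to0$ and $\alpha=\beta^{46}$. Besides the learner, there are the following players.

- Three two-strategy clocks, called *slow*, *fast* and *offset*. They ring, meaning that they play their zero-payoff strategy, with probabilities $H\alpha/h^2$, $\alpha\beta^{-4}$ and $\beta$.
- A *counter* with step size $\beta$ and strategies *up* and *down*.
- *Readers* $j=1,\dots,N$, where $N=L/h+8$. Each has step size $\gamma=\beta^{12}$ and strategies *yes* and *no*.

The *reading* $\hat\xi$ is $h$ times the number of readers who play yes. The payoffs are as follows, where $\sigma>0$ is a constant small enough to keep them in $[0,1]$.

- The learner's strategy $k$ pays $H$ if $\hat\xi\ge4h$.
- For reader $j$, yes pays $\frac12$ if the counter plays up. No pays $\frac12(1-h)$, plus $\frac12\sigma jh$ if the offset clock rings.
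- For the counter, up pays $\frac\sigma h\big(\log(1+2ue^{-\hat\xi})+4h\big)$ if the learner plays $g$.
- For the counter, down pays $\sigma h/(1-h)$ if the learner does not play $g$ and one of two conditions holds: the slow clock rings and $\hat\xi\ge4h$, or the fast clock rings and $\hat\xi\ge L+4h$.

In all other cases these strategies pay zero.

Write the counter's probability of up as $\pi=1-h+\sigma\beta\xi$, and set $y=\frac12\exp(\min(\xi^+,L))$. The mean advantage of yes for reader $j$ is $\frac12\sigma\beta(\xi-jh)$. A rewarded up or down changes $\xi$ by

$$
\frac{1-\pi}h\big(\log(1+2ue^{-\hat\xi})+4h\big)\qquad\text{or}\qquad-\frac{h\pi}{1-h}, \tag{6}
$$

respectively. The floor can shorten a step only if the counter's unplayed strategy has probability below $\beta$. Down steps have size at most $2h$.

Call a reading *accurate* if it is within $2h$ of $\min(\xi^+,Nh)$. Let $\zeta$ be the conditional probability that it is not. Given the past, the reading is independent of the other draws in the round.

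**Claim 1.** *$\langle|\Delta\xi|\rangle=O(\alpha\beta^{-4})$ and $\langle\zeta\rangle=O(\beta^6)$.*

*Proof.* Down steps require the slow or fast clock, and $\xi=O(1/\beta)$. Telescoping gives the first bound.

Let $n=\lceil\gamma^{-3}\rceil$. By Markov's inequality, the rounds for which $\xi$ travelled at least $h/2$ during the preceding $n$ rounds have frequency $O(n\alpha\beta^{-4})=O(\beta^6)$. In any other round after the first $n$, each reader with $|\xi-jh|\ge h$ has had an advantage of at least $\sigma\beta h/4\ge\gamma^{1/4}$ for the correct answer throughout those $n$ rounds. By Lemma 2, errors by these readers have frequency $O(\sqrt\gamma)=O(\beta^6)$. If they all answer correctly, the reading is accurate. ◇

**Claim 2.** *$\langle\mathbf 1[\xi<-h]\rangle=o(1)$ and $\langle\mathbf 1[\xi>L,\ x\le2K]\rangle\le Ch+o(1)$.*

*Proof.* The variable $\min(\xi,0)$ falls only on an inaccurate reading, so its expected fall is $O(\alpha\beta^{-4}\zeta)$. When $\xi<-h$, it rises by at least $h$ with probability $p_g\pi\ge\alpha\beta/4$. Telescoping and Claim 1 bound the first frequency by $O(\beta)$.

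For the second, let $W(\xi)$ be continuous and zero below $L-2h$, with slope $1$ up to $L+6h$ and slope $\beta^2$ afterwards. Then $0\le W\le8h+o(1)$. Let $\chi(x)\in[0,1]$ be a fixed smooth function equal to $1$ for $x\le2K$ and to $0$ for $x\ge3K$. We telescope
$$\Delta(\chi W)=\chi(x)\Delta W+W(\xi')\Delta\chi.$$
We have $E_t|\Delta\chi|\le C\alpha$. Also $W$ rises only when $g$ is played, and $\chi p_g\le3K\alpha$. So changes in $\chi$ and rises in $W$ contribute at most $\alpha(Ch+o(1))$.

Now let $\xi>L$ and $x\le2K$. If $\xi\le L+6h$, the slow clock lowers $W$ in expectation by at least $H\alpha(1-\zeta)(1-o(1))$. If $\xi>L+6h$, the fast clock lowers it by at least
$$(1-p_g)(1-\zeta)\cdot\alpha\beta^{-4}\cdot\tfrac\beta2\cdot h\beta^2\ \ge\ H\alpha(1-\zeta).$$
The second bound follows. ◇

**Claim 3.** *$\langle(\Lambda-\theta')^+\rangle\le Ch+C\langle p_g\rangle+o(1)$.*

*Proof.* First, $\Lambda\le C+C\beta^{-4}\zeta$ in every round. Indeed, $y$ cannot fall when $g$ is played, so Lemma 4(a) bounds the second term of (5). A down step changes $y$ only if $0<\xi<L+2h$. There $1-\pi=h+o(1)$, and the step changes $F$ by at most $Ch$. So the slow clock contributes at most $C$ to the third term. The fast clock changes $y$ only on an inaccurate reading.

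By Claims 1 and 2, it now suffices to bound (5), conditionally on an accurate reading, in two cases.

*Case 1: $-h\le\xi\le L$.* The function $\log(1+2ue^{-v})$ is $\frac23$-Lipschitz for $v\ge0$, and it equals $\log(1+u/y)$ at $v=\xi^+$. By (6), a rewarded up therefore gives $y^*\le y'\le y^*e^{7h}$. Given $g$, this happens with probability $1-h+o(1)$. Otherwise $y'=y$ and $J\le C$. The upper bounds on $J$ from Lemma 4(b,c) are bounded in absolute value, so they hold for $E_t[J\mid g]$ up to $Ch+o(1)$.

If $\hat\xi\ge4h$, then $k$ pays $H$ and $\xi\ge2h$. The third term of (5) is
$$(1-p_g)\frac H{h^2}(h+o(1))\big[F(x,ye^{-h+o(1)})-F(x,y)\big]\le-HyF_y+C(h+p_g)+o(1),$$
and Lemma 4(b) applies. If $\hat\xi<4h$, the first and third terms vanish and $y\le e^{6h}/2$, so Lemma 4(c) applies.

*Case 2: $\xi>L$ and $x>2K$.* Here $k$ pays $H$, and a play of $g$ leaves $y'=y=y^*=K$. The cap on $y$ can only reduce the effect of a down step, and $F_y<0$. So the third term is at most $-HyF_y+Ch+o(1)$, and Lemma 4(b) applies. ◇

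Choose $h$ so that $Ch\le\epsilon_0$. Claim 3 is then condition 3 of Lemma 3. Condition 1 holds because, unless $g$ is played, $y$ changes only when the slow or fast clock rings.

For condition 2, note that $H-\mu\le\zeta+\mathbf 1[\xi<6h]$. By (6), $\langle p_g\mathbf 1[-h\le\xi<6h]\rangle=O(\langle|\Delta\xi|\rangle)$. Claims 1 and 2 finish the proof. □

### 3.3 Asynchronous automata

With asynchronous timing, a fast player can learn a new strategy within a single round of a slow one. This allows a simpler construction.

**Theorem 4.** *The conclusion of Theorem 3 also holds for a four-player game of asynchronous RLAs, with fixed constants $T_a$ and uniform averaging weights.*

*Proof.* Let $1/\beta$ be an integer and $\alpha=\beta^4$. The learner has $T_1=1$. Players 2 and 3 have step size $\beta$ and $T_2=T_3=1$, so each round of the learner contains $\beta^{-3}$ of theirs. Below, "round" means a round of the learner.

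Player 4 is a clock with step size $2\alpha/\lambda$ and $T_4=2/\lambda$, so its rounds coincide with the learner's. It has $\lambda^2+1$ zero-payoff strategies. One is called *reset* and the rest are *ticks*. Thus a reset has probability $\alpha/\lambda$, and a tick has probability $\lambda\alpha=H\alpha/h$.

Players 2 and 3 choose from the grid $\{\frac12e^{jh}:0\le j\le L/h\}$. Let $\mathrm{up}(y)$ be the least grid point that is at least $y^*$, and let $\mathrm{dn}(y)=\max(\frac12,ye^{-h})$. Strategy $k$ pays $H$ if $s_2>\frac12$, and $0$ otherwise. Players 2 and 3 receive $0$, except that they receive $1$ as specified by the first applicable row below.

| Type of round | Condition | Payoff 1 goes to |
|---|---|---|
| reset | the clock plays reset | player 2, if $s_2=K$ |
| jump | the learner plays $g$ | player 2, if $s_2=\mathrm{up}(s_3)$ |
| tick | the clock plays a tick | player 2, if $s_2=\mathrm{dn}(s_3)$ |
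| copy | otherwise | player 3, if $s_3=s_2$ |

Let $y$ be player 2's most likely strategy, with ties broken in any fixed way. A player *holds* a strategy if she gives it probability at least $1-\sqrt\beta$.

In each round, one of players 2 and 3 receives only zeros, so her vector is frozen. If she holds a strategy, or if the round is a reset, Lemma 2 shows that the other ends the round holding the intended value. The exception has probability at most $\exp(-\beta^{-1/5})$.

From any state, a reset followed by a copy makes both players hold $K$, and the expected wait for this is $O(\alpha^{-2})$. So, outside rounds of frequency $O(\alpha^3)$, both players hold strategies and the preceding round went as intended. We bound $\Lambda$ according to the type of that preceding round.

*After a copy,* both players hold $y$, and $\mu=H\mathbf 1[y>\frac12]+o(1)$. A possible reset contributes at most $C/\lambda\le Ch$ to (5). Apart from this, the second term is $J(x,y,\mathrm{up}(y))+o(1)$, and the third is
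$$(1-p_g)\frac Hh[F(x,\mathrm{dn}(y))-F(x,y)]+o(1)\le-HyF_y\mathbf 1[y>\tfrac12]+C(h+p_g)+o(1).$$
Lemma 4(b) or (c) gives $\Lambda\le\theta'+C(h+p_g)+o(1)$.

*After a jump or tick,* player 3 holds some $\bar y$, and $y\le\mathrm{up}(\bar y)$. A play of $g$ then does not lower $y$, so $\Lambda\le C\lambda$ by Lemma 4(a). These rounds have frequency at most $\langle p_g\rangle+o(1)$.

*After a reset,* we use the trivial bound $\Lambda\le C/\alpha$. These rounds have frequency $\alpha/\lambda$, so they contribute at most $Ch$.

This proves condition 3 of Lemma 3 for small $h$. Condition 1 holds because ticks and resets have probability $O(\alpha)$. Finally, a play of $g$ at $y=\frac12$ raises $y$, and only a tick returns $y$ to $\frac12$. Hence $\langle p_g\mathbf 1[y=\frac12]\rangle=O(\alpha)$, which gives condition 2. □

The same games show that the payoff guarantee in Theorem 1(a) is exact.

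**Corollary.** *Let $0<u<H\le1$ and $\epsilon>0$. Under either timing there is a game of RLAs in which one player has a sure payoff $u$ and no payoff above $H$, yet her long-run average expected reward is at most $\theta(u,H)+\epsilon$ along a family of polynomially related step sizes tending to zero.*

*Proof.* Delete $b$ from the games above. Take $\theta'$ close to $\theta$ and $h$ small, and apply the last part of Lemma 3. □

If we do not insist on the exact threshold, a small game suffices.

**Theorem 5.** *Let two asynchronous RLAs play the game below, with step sizes $\alpha=\beta^4$ (row) and $\beta$ (column), where $1/\beta$ is an integer. Let $T_1=T_2=1$, with uniform weights. Then the overwhelmed strategy $b$ survives.*

| | Hi | Lo |
|---|---|---|
| $g$ | $0.9,\ 1$ | $0.9,\ 0$ |
| $b$ | $0.89,\ 0$ | $0.89,\ 0$ |
| $k$ | $1,\ 0$ | $0,\ 0$ |
| $z$ | $0,\ 0$ | $0,\ 1$ |

*Moreover, a third RLA can be added so that the long-run probability of a profile in $O^\infty$ tends to zero as $\beta\to0$.*

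*Proof.* Let $y$ be the column player's more likely strategy. By Lemma 2, up to negligible errors, she holds Hi after $g$ and Lo after $z$. Otherwise she is frozen. Conditions 1 and 2 of Lemma 3 follow as in Theorem 4.

Take $u=0.9$, $H=1$, $\theta'=\frac89<0.89$, and
$$F(x,\mathrm{Hi})=2+\tfrac{10}9\log(x+\tfrac12),\qquad F(x,\mathrm{Lo})=F(x+u,\mathrm{Hi})-\theta'/x .$$
This is a potential. At $y=\mathrm{Lo}$ we get $\Lambda=\theta'+o(1)$. At $y=\mathrm{Hi}$, put $w=x/(x+\frac12)\in[\frac12,1)$ and $v=1.8(1-w)$. Up to $o(1)$,
$$\Lambda-\theta'=1+\frac{\log(1+v)}v-\frac{10}9\iota w-\frac8{9w}\le1.46+0.54w-\frac{10}9\iota w-\frac8{9w}.$$
Here we used $\log(1+v)/v\le1-0.3v$ on $(0,1]$, which follows from convexity and $\log2<0.7$. If $\iota=1$, the right side increases in $w$ and vanishes at $w=1$. If $\iota=0$, it equals $1.73-\frac{16}9+O(\alpha)<0$. So Lemma 3 gives $\langle p_b\rangle\ge\delta>0$.

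Now add a player who affects nobody's payoff, with step size $\alpha^6$, $T_3=1$ and uniform weights. Her strategy *in* pays $1$ when the learner plays $b$, and $0$ otherwise. Her strategy *out* pays $\delta/2$.

Each of her rounds spans $\alpha^{-5}$ rounds of the learner, so *in* always has conditional mean reward at least $\delta$. By Lemma 2, at all late times she plays it with probability $1-o(1)$. But once $b$ is deleted, *out* overwhelms *in*. □

## 4 Discussion

**Where the earlier argument fails.** FS derive their elimination theorems from a monotonicity property, their Theorem 2. Applied to our learner, it says that lowering the payoff of $k$ to zero can only make $b$ more likely. After that change, however, $g$ is always best, and $b$ disappears by Lemma 2. So the property fails for history-dependent payoffs, which is the setting in which it is used. The coupling offered for it follows the total probability of a set of strategies, but the evolution of that total also depends on how the remaining probability is divided. Our examples do not contradict their Theorem 1.

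Raising the learner's floor to $\kappa\alpha$, for a constant $\kappa\ge\frac12$, does not remove the problem. Such a learner is an RLA with step size $2\kappa\alpha$ and payoffs divided by $2\kappa$. Her threshold is therefore $2\kappa\,\theta(u/2\kappa,H/2\kappa)$. This tends to $u$ as $\kappa\to\infty$, but it is below $u$ for every $\kappa$.

**Related work.** The round-by-round method of Theorem 2 is that of Milgrom and Roberts (1991) and FS. Nisan and Zerah (2026) apply it to a broad class of modern learners, including mean-based and internal-regret algorithms. Greenwald, Friedman and Shenker (2001) study responsive learners by simulation.

On bounded intervals of rescaled time, reward–inaction learning follows the replicator dynamics (Börgers and Sarin (1997)), which eliminates dominated strategies (Samuelson and Zhang (1992)). Our effect occurs at probabilities of order $\alpha$, which that limit does not see.

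Dominated strategies are known to survive under other dynamics. Hofbauer and Sandholm (2011) prove this for innovative dynamics. Mertikopoulos and Viossat (2022) prove it for imitation rules that favor rare or frequent strategies, and they also ask how large the payoff deficit can be. Their bias is built into a deterministic rule, whereas ours comes from sampling. The cost of variance to a small population goes back to Gillespie (1974), and related corrections appear in the stochastic replicator dynamics (Imhof (2005)).

Closest in technique are studies of reward–inaction bandit algorithms in stationary environments. Lamberton, Pagès and Tarrès (2004) analyze when the rule without a floor locks onto the wrong arm. Lamberton and Pagès (2008) and Gadat, Panloup and Saadane (2015) show, for penalized versions, that a rescaled small probability converges to a process that jumps at a rate proportional to its size.

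Equation (2) solves an average-cost control problem for a process of that type. The kernel $\Phi$ is, up to a constant, the Pollaczek–Khinchine transform for a queue with deterministic service. The two-player memory in Theorem 4 is the two-stage register of digital circuits.

**Limits.** The threshold is exact among criteria that use only $u$, $d$ and $H$, apart from the undecided case $d=\theta$. We do not claim that every strategy in $\Theta^\infty$ survives in every game. Our lower bounds use exact zero payoffs and step sizes of different polynomial orders. They leave open what happens with generic payoffs or with equal step sizes.

## A Proof of Lemma 3

Suppose that $b$ does not survive. Then $\langle p_b\rangle\to0$ along some sequence of step sizes tending to zero, initial states and horizons. We work along this sequence. If $b$ is absent, put $p_b=0$; Claims 4 and 5 then give the last part of the lemma. We use $\log(1+v)\ge v-v^2$ for $v\ge-\frac12$.

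**Claim 4.** *$\langle1-p_k\rangle=o(1)$.*

*Proof.* Let $Q=2/(H-u)$ and $w=p_k/(p_k+Q\alpha)\ge1/(2Q+1)$. The other strategies pay at most $u$, so $\mu-\rho\ge(1-p_k)(\mu-u)$. Lemma 1(a) gives
$$\alpha^{-1}E_t\Delta\log(p_k+Q\alpha)\ge w(1-p_k)\Big(H-u-\frac1Q\Big)-(1-p_k)(H-\mu)-O(\alpha).$$
The left side averages to $o(1)$ by telescoping. Also
$$(1-p_k)(H-\mu)\le p_g(H-\mu)+p_b+\alpha/2,$$
which averages to $o(1)$ by condition 2. ◇

**Claim 5.** *Let $\mathcal E=\big(\rho+\alpha^{-1}E_t\Delta F(x,y)-\theta'\big)^+$. Then*
$$\langle\mathcal E\rangle\le\epsilon_0+o(1),\qquad\langle\rho\rangle\le\theta'+\epsilon_0+o(1),\qquad\Big\langle\frac1{2x}\Big\rangle\ge u-\theta'-\epsilon_0-o(1).$$

*Proof.* Write
$$\Delta F=[F(x',y)-F(x,y)]+[F(x',y')-F(x',y)].$$
Apply Lemma 1(b) to the first bracket, using $\tilde\rho\ge\iota\rho$, $F_x\ge0$ and $|\rho-\mu|\le1-p_k$.

In the second bracket, replace $x'$ by $x+u$ if $g$ is played, and by $x$ otherwise. This changes the bracket by $O(\alpha)$, and only when $y'\ne y$. By condition 1, that event has probability at most $p_g+o(1)$. Hence
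$$\rho+\alpha^{-1}E_t\Delta F\le\Lambda+C(1-p_k)+o(1).$$
Condition 3 and Claim 4 give the first bound, and telescoping gives the second.

For the third, apply Lemma 1(b) to $\log x$ and telescope. This yields
$$\langle\rho\rangle\ge\langle x\log(1+u/x)\rangle-o(1)\ge u-\langle1/(2x)\rangle-o(1).\qquad◇$$

Now put $Q=2/(d-\theta')$, $Z=p_be^{-F}$ and $w=Z/(Z+Q\alpha)$. For some $C_F\ge1$ we have $F\le C_F(1+\log2x)$. Therefore
$$w\ge e^{-C_F}(2x)^{-C_F}/(2Q+1).$$
Require $\epsilon_0\le(u-\theta')/2$. Claim 5 and Jensen's inequality then give $\langle w\rangle\ge w_0-o(1)$, where $w_0>0$ depends only on $u,d,\theta',F$.

**Claim 6.** *We have*
$$\alpha^{-1}E_t\Delta\log(Z+Q\alpha)\ge\tfrac12(d-\theta')w-\mathcal E-C(1-p_k)-o(1).$$

*Proof.* Let $\psi(v)=\log(1-w+we^v)$, so that $\psi'(0)=w$ and $0\le\psi''\le1$. With $v=\Delta\log p_b$,
$$\Delta\log(Z+Q\alpha)=\psi(v-\Delta F)\ge\psi(v)-w\Delta F-|v||\Delta F|.$$
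Here $\psi(v)=\log(1+w\Delta p_b/p_b)$. Since $F\ge0$, we have $\alpha w/p_b\le1/Q$. So Lemma 1(a) gives
$$E_t\psi(v)\ge\alpha w\,(d-\rho-1/Q-O(\alpha)).$$

Next, $|v|\le\alpha/p_b$ if $b$ is played, and $|v|\le2\alpha$ otherwise. Hence
$$E_t|v||\Delta F|\le\alpha E_t[|\Delta F|\mid b]+2\alpha E_t|\Delta F|.$$
We always have $|\Delta F|\le C$, and by condition 1 its conditional mean given $b$ or $k$ is $o(1)$. So the right side is at most $\alpha(C(1-p_k)+o(1))$. Combining these bounds with the definition of $\mathcal E$ proves the claim. ◇

Averaging Claim 6 and telescoping gives $0\ge\frac12(d-\theta')w_0-\epsilon_0-o(1)$. This is a contradiction once $\epsilon_0<\frac12(d-\theta')w_0$. □

## B Proof of Lemma 4

Choose $0<\epsilon\le\frac12$ so that $\epsilon'=(A+1)(e^{3\epsilon}-1)$ satisfies $\theta+\epsilon'+\epsilon\le\theta'$. Put $D=3A+3$ and $B=3D/(H-u)$. Choose $L$ so that $K\ge\max(2,B/\epsilon)$. Define
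$$\phi(\ell)=\int_0^{\max(\ell,0)}\min(1,s/\epsilon)\,ds,$$
$$F(x,y)=f(y)+D\,\phi\big(\log(x/y)\big)+B\log(1+x/K).$$
The second term accounts for underestimates of $x$, and the third for the cap at $K$.

This $F$ is a potential. With $\ell=\log(x/y)$,

$$
xF_x=D\phi'(\ell)+\frac{Bx}{x+K},\qquad yF_y=\omega(y)-D\phi'(\ell). \tag{7}
$$

For $x\ge2K$ we have $\phi'(\ell)=1$, so $F_y<0$. In that range, increasing $y'$ decreases $J$, and $J(x,y,y)\le C$ by regularity. For $x\le2K$, the function $J$ is bounded and Lipschitz in $y'$. Together with (7), these facts prove (a). They also show that it suffices to prove (b) and (c) for $y'=y^*$.

Let $v=y^*-y\in[0,u]$ and $\ell_1=\log\frac{x+v}{y+v}$. Then
$$J(x,y,y^*)=y[f(y+v)-f(y)]+E_1+E_2+E_3,$$
where
$$
\begin{aligned}
E_1&=(x-y)[f(y+v)-f(y)]+Dx[\phi(\ell_1)-\phi(\ell)],\\
E_2&=Dx\Big[\phi\Big(\log\frac{x+u}{y^*}\Big)-\phi(\ell_1)\Big],\\
E_3&=Bx\log\Big(1+\frac u{x+K}\Big)\le\frac{Bux}{x+K}.
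\end{aligned}
$$
By (2), the first term of $J$ is at most $\theta+H(\omega(y)-1)$.

**Claim 7.** *$E_1\le\epsilon'-v\,(x/y-1)^+$.*

*Proof.* If $x\le y$, both values of $\phi$ vanish and $E_1\le0$. Let $x>y$. Then $f(y+v)-f(y)\le Av/y$. Since $s+v\le3s$ for $s\ge\frac12$,
$$\ell_1=\int_y^x\frac{ds}{s+v}\ge\frac\ell3,\qquad \ell-\ell_1=\int_y^x\frac{v\,ds}{s(s+v)}\ge\frac{v(x-y)}{3xy}.$$
If $\ell\ge3\epsilon$, then $\phi'=1$ on $[\ell_1,\ell]$, so
$$E_1\le(A-D/3)\,v(x/y-1)=-v(x/y-1).$$
If $\ell<3\epsilon$, then $E_1\le Av(x/y-1)\le\epsilon'-v(x/y-1)$. ◇

The term $E_2$ vanishes unless $v<u$ and $x>K-1$. In that case $x/(x+K)\ge\frac13$, so
$$E_2\le D\le\frac{B(H-u)x}{x+K}.$$
Thus $E_2+E_3\le HBx/(x+K)$ in all cases. By (7),
$$J(x,y,y^*)\le\theta+\epsilon'+H(xF_x+yF_y-1).$$
This proves (b) when $\iota=1$. When $\iota=0$ we have $x<\frac12+\alpha$, so $xF_x\le\epsilon+C\alpha$, and (b) again follows.

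For (c), we have $y\le1$, so $v=u$ and $E_2=0$. Also
$$E_3\le\epsilon ux\le\epsilon+u(x/y-1)^+,\qquad\omega(y)-1\le Ch.$$
Claim 7 now gives $J(x,y,y^*)\le\theta+\epsilon'+\epsilon+Ch\le\theta'+Ch$. □
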